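# SIMULTANEOUS NEAR-BEST APPROXIMATION OF A FUNCTION AND ITS DERIVATIVES BY ALGEBRAIC POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We treat the approximation of a function and its first $r$ derivatives by a polynomial of degree $n$ as a vector optimization problem, and ask how closely its ideal point can be reached. On every convex body and in every $L^p$, $1\le p\le\infty$, one polynomial is best for all $r+1$ errors at once up to a factor $K^r$, where $K$ depends only on the body. On an interval, for fixed $r$ and all large $n$, the least possible factor lies between $c_1r^{-1/2}\Theta^r$ and $c_2r^2\Theta^r$. Here $c_1,c_2>0$ are absolute constants, $\Theta=e^{4G/\pi}=3.2099\ldots$, and $G$ is Catalan's constant. For uniform trigonometric approximation the corresponding factor is known to be logarithmic in $r$.*

## 1. INTRODUCTION

A problem with several objectives is usually studied through a family of scalar problems. Brosowski and da Silva [3] use problems of maximum type for this purpose. One of their examples is the approximation of a function together with its derivative, which goes back to Moursund [14]. Their criteria decide whether an approximant is optimal for given weights. They do not tell how much of one objective must be given up for the others. We study this question for algebraic polynomials.

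Let $\Omega\subset\mathbb R^d$ be non-empty, bounded, open and convex, and let $1\le p\le\infty$ and $r\ge1$. Denote by $\Pi_n$ the real polynomials of total degree at most $n$. For $g\in W^{r,p}(\Omega)$ and $0\le k\le r$ put

$$\|D^kg(x)\|:=\sup_{|h_1|=\dots=|h_k|=1}|\partial_{h_1}\cdots\partial_{h_k}g(x)|,\qquad |g|_k:=\big\|\,\|D^kg\|\,\big\|_{L^p(\Omega)} .$$

For $f\in W^{r,p}(\Omega)$ the objectives are $|f-P|_0,\dots,|f-P|_r$, where $P\in\Pi_n$. Each vector $\gamma=(\gamma_0,\dots,\gamma_r)$ of positive weights gives a scalar problem of the type considered in [3]:

**MP$(f,\gamma)$.** Minimize $z$ over $(P,z)\in\Pi_n\times\mathbb R$ subject to
$$|f-P|_k\le\gamma_kz,\qquad k=0,\dots,r.$$

The separate minimum values
$$E_k=E_k(f):=\min_{P\in\Pi_n}|f-P|_k$$
form the *ideal point*. On an interval, for $k\le n$, $E_k$ is the error of best approximation to $f^{(k)}$ from $\Pi_{n-k}$.

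**Definition 1.1.** *$C_p(n,r;\Omega)$ is the least $C$ such that for every $f\in W^{r,p}(\Omega)$ there is a $P\in\Pi_n$ with*
$$|f-P|_k\le C\,E_k(f),\qquad k=0,\dots,r. \tag{1}$$
*For $\Omega=(-1,1)$ we write $C_p(n,r)$.*

The periodic problem in the uniform norm is classical. Czipszer and Freud [6] showed that the trigonometric polynomial of best approximation satisfies (1) with a constant independent of $n$. Garkavi [9] showed that the least constant is asymptotic to $(4/\pi^2)\log\min(n,r)$.

For algebraic polynomials two kinds of estimates are familiar. For the polynomial of best uniform approximation one has $|f-P|_k\le C_rn^kE_k$, compare Leviatan [13]. There are other polynomials with $|f-P|_k\le C_rn^{k-r}E_r$, compare [12, 13], and [1, 16] for several variables and for Sobolev spaces. The first bound loses a power of $n$. The second refers only to the highest derivative and can exceed $E_k$ by an arbitrarily large factor. For $p=2$ and two objectives, bounds independent of $n$ on certain reference domains are implicit in work on interpolation between polynomial spaces [2, 11]. I know of no earlier proof of (1) in general, and of no earlier result on the growth of the algebraic constant in $r$.

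In § 2 we prove that
$$C_p(n,r;\Omega)\le K^r$$
for all $n$, $r$ and $p$, with $K$ depending only on $\Omega$ (Theorem 2.6). The tool is an averaging operator which preserves the degree. Operators of this kind also underlie [2, 11]. For two objectives, (1) is a form of $K$-closedness in the sense of Pisier [15].

In § 3 we find the exact exponential rate on the interval. Let $G=\int_1^\infty(1+y^2)^{-1}\log y\,dy$ be Catalan's constant and $\Theta:=e^{4G/\pi}$. For every $r\ge1$ and $1\le p\le\infty$,
$$c_1\,r^{-1/2}\,\Theta^r\le\liminf_{n\to\infty}C_p(n,r)\le\limsup_{n\to\infty}C_p(n,r)\le c_2\,r^2\,\Theta^r \tag{2}$$
with absolute constants $c_1,c_2>0$ (Theorems 3.4 and 3.5). Thus Garkavi's logarithm is replaced by an exponential whose base does not depend on $p$.

Both bounds use Butterworth's polynomials [4]. The lower bound was suggested by the splitting problem for weighted Hardy spaces, compare [5]. The number $\Theta$ also occurs in Kalyabin's theorem [10] on minimal extension operators for $W^{r,2}$ on a half-line. These results are not used in the proofs.

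In § 4 we apply the theorems to MP$(f,\gamma)$ and to efficient polynomials. We also show that in the uniform norm exponential growth occurs on every convex body.

## 2. APPROXIMATION ON CONVEX BODIES

The constant $C_p(n,r;\Omega)$ is invariant under similarities. So we assume that $\Omega$ contains the open unit ball, and we put $\Delta:=\operatorname{diam}\Omega$. In this section $K$ denotes constants which depend only on $d$ and $\Delta$ and may change from line to line.

For a probability density $\varphi$ on the unit ball and $0\le s\le1$ define
$$A_sg(x):=\int g((1-s)x+sy)\,\varphi(y)\,dy,\qquad x\in\Omega .$$
Then $A_s\Pi_n\subset\Pi_n$ and $D^jA_sg=(1-s)^jA_sD^jg$. For $s<1$, Minkowski's inequality and a change of variable show that $A_s$ has norm at most $(1-s)^{-d}$ on $L^p(\Omega)$.

**Lemma 2.1.** *If (1) can be satisfied with the constant $C$ for every $f\in C^\infty(\overline\Omega)$, then $C_p(n,r;\Omega)\le C$.*

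*Proof.* Take $\varphi$ smooth with compact support in the open unit ball, and let $f\in W^{r,p}(\Omega)$. For $0<s<1$ we have $A_sf\in C^\infty(\overline\Omega)$ and $E_k(A_sf)\le(1-s)^{-d}E_k(f)$. Choose $P_s$ satisfying (1) for $A_sf$. The inequality for $k=0$ shows that $P_s$ stays bounded as $s\to0$. Also $D^kA_sf\to D^kf$ in $L^1$. Pass to a subsequence along which $P_s$ converges and these derivatives converge almost everywhere. Fatou's lemma gives (1) for $f$ and the limit polynomial. ∎

From now on all functions to be approximated are smooth.

**Definition 2.2.** *A linear operator $S$ on $C^\infty(\overline\Omega)$ is an $(M,\tau)$-filter if $S\Pi_n\subset\Pi_n$ for all $n$ and*
$$|Sg|_j\le M\tau^{j-l}|g|_l\qquad(0\le l\le j\le r), \tag{3}$$
$$|g-Sg|_j\le M\tau^{j-l}|g|_l\qquad(0\le j\le l\le r). \tag{4}$$

Inequality (4) for $j=l$ follows from (3) if $M$ is increased by 1. We shall not verify it separately.

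**Lemma 2.3.** *Assume that an $(M,\tau)$-filter exists for every $\tau\ge\tau_*$. Let $\gamma_0,\dots,\gamma_r$ be positive numbers with $\gamma_l\ge E_l(f)$ and $\gamma_{l+1}\ge\tau_*\gamma_l$. Then there is a $P\in\Pi_n$ with*
$$|f-P|_j\le2rM\gamma_j,\qquad j=0,\dots,r.$$

*Proof.* Let $0=k_0<\dots<k_s=r$ be the abscissae of the vertices of the lower convex hull of the points $(l,\log\gamma_l)$. Let $\log\tau_i$ be the slope of the edge over $[k_{i-1},k_i]$. Then $\tau_i\ge\tau_*$. No point lies below the line through an edge, so
$$\tau_i^{\,j-l}\gamma_l\le\gamma_j\qquad\text{for } l\in\{k_{i-1},k_i\},\ 0\le j\le r. \tag{5}$$

Choose $(M,\tau_i)$-filters $S_i$, and polynomials $Q_i\in\Pi_n$ such that $e_i:=f-Q_i$ satisfies $|e_i|_{k_i}\le\gamma_{k_i}$. Put
$$P:=Q_s+\sum_{i=1}^sS_i(Q_{i-1}-Q_i)\in\Pi_n .$$
Then
$$f-P=S_1e_0+\sum_{i=1}^{s-1}(S_{i+1}-S_i)e_i+(I-S_s)e_s .$$

Fix $j$. Apply (3) with $l=0$ to the first term and (4) with $l=r$ to the last. In the sum, apply (3) with $l=k_i$ to both operators if $k_i\le j$. If $k_i>j$, write $S_{i+1}-S_i=(I-S_i)-(I-S_{i+1})$ and apply (4). By (5), each of the $2s$ resulting terms is at most $M\gamma_j$. ∎

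For the rest of this section let $\varphi(y):=a(1-|y|^2)_+^{r+1}$, normalized to have integral 1. Then $a\le K^r$. Apply Cauchy's inequality to the polynomial $(1-y\cdot y)^{r+1}$ at the points $y+\sum t_\nu h_\nu$, with complex $|t_\nu|\le1/r$. This gives
$$\|D^i\varphi(y)\|\le K^rr^i,\qquad 0\le i\le r. \tag{6}$$
For $s\ge1/2$ the integral kernel of $A_s$ is bounded by $2^da$. Hence $A_s$ has norm at most $K^r$ on $L^p(\Omega)$ for all $s\in[0,1]$.

**Lemma 2.4.** *For every $\tau\ge2r$ there is a $(K^r,\tau)$-filter.*

*Proof.* Put $t:=r/\tau\le1/2$ and, for $\nu=1,\dots,r$,
$$s_\nu:=t\,\frac{r+\nu}{2r},\qquad c_\nu:=\prod_{\mu\ne\nu}\frac{r+\mu}{\mu-\nu}.$$
By Lagrange's formula, $\sum c_\nu q(s_\nu)=q(0)$ for polynomials $q$ of degree less than $r$. Moreover $\sum|c_\nu|\le(4r)^{r-1}/(r-1)!\le(4e)^r$. The operator
$$S:=\sum_\nu c_\nu A_{s_\nu}$$
preserves every $\Pi_n$ and is the identity on $\Pi_{r-1}$.

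Let $j=l+i$ with $i\ge0$. Integrating by parts $i$ times in $y$, we get
$$\|D^jA_sg(x)\|\le s^{-i}\int\|D^lg((1-s)x+sy)\|\,\|D^i\varphi(y)\|\,dy .$$
Since $t/2\le s_\nu\le1/2$, inequality (6) gives $|Sg|_j\le K^r(2r/t)^i|g|_l$. This is (3).

Now let $l=j+i$ with $i\ge1$, and fix $x$. The function $g-Sg$ does not change if we subtract from $g$ its Taylor polynomial of degree $l-1$ at $x$. The integral form of the remainder then gives
$$\|D^j(g-Sg)(x)\|\le\Delta^i\sum_\nu|c_\nu|\int_0^t\frac{(t-u)^{i-1}}{(i-1)!}\,\big(A_u\|D^lg\|\big)(x)\,du .$$
Thus $|g-Sg|_j\le K^r(t^i/i!)\,|g|_l$. Since $t^i/i!=\tau^{-i}r^i/i!\le e^r\tau^{-i}$, we obtain (4). ∎

**Lemma 2.5.** *If $l+i\le r\le n$, then $E_l\le K^r(2r)^{-i}E_{l+i}$.*

*Proof.* We may assume $i\ge1$. Let $g:=f-Q$ with $Q\in\Pi_n$ and $|g|_{l+i}=E_{l+i}$. As in [8], average the Taylor polynomials of $g$ of degree $l+i-1$ at the points $y$, with weight $\varphi(y)$. The result is a polynomial $T\in\Pi_n$ with
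$$\|D^l(g-T)(x)\|\le\Delta^i\int_0^1\frac{s^{i-1}}{(i-1)!}\,\big(A_s\|D^{l+i}g\|\big)(x)\,ds .$$
Hence $E_l\le K^rE_{l+i}/i!$. Finally, $1/i!\le e^{2r}(2r)^{-i}$. ∎

**Theorem 2.6.** *Let $\Omega\subset\mathbb R^d$ be non-empty, bounded, open and convex. There is a constant $K$, depending only on $d$ and on the ratio of the diameter to the inradius of $\Omega$, such that*
$$C_p(n,r;\Omega)\le K^r\qquad\text{for all } n\ge0,\ r\ge1,\ 1\le p\le\infty .$$

*Proof.* For $k>n$ every $P\in\Pi_n$ satisfies $|f-P|_k=E_k$. So the case $n=0$ is trivial, and we may assume $r\le n$. We may also assume $f\notin\Pi_n$, so that all $E_k$ are positive. Let $L=K^r$ be the constant of Lemma 2.5 and put
$$\gamma_l:=L\min_{0\le i\le r-l}(2r)^{-i}E_{l+i}.$$
Then $E_l\le\gamma_l\le LE_l$ and $\gamma_{l+1}\ge2r\gamma_l$. The claim follows from Lemmas 2.3, 2.4 and 2.1. ∎

## 3. THE GROWTH OF THE CONSTANT ON AN INTERVAL

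Now let $\Omega=(-1,1)$. The letter $c$ denotes positive absolute constants. Fourier transforms are taken with the kernel $e^{-i\omega y}$.

The Butterworth polynomial $\beta_N$ is the monic polynomial whose zeros are the $N$ solutions of $1+(-\sigma^2)^N=0$ in the left half-plane. It is a product of factors $\sigma^2+2a\sigma+1$ with $0<a<1$ and, for odd $N$, the factor $\sigma+1$. Hence its coefficients are positive, and
$$\sigma^N\beta_N(1/\sigma)=\beta_N(\sigma),\qquad|\beta_N(iy)|^2=1+y^{2N}\quad(y\in\mathbb R).$$

**Lemma 3.1.** *(i) If $\operatorname{Re}\sigma\ge0$, then $|\beta_N(\sigma)|\ge\max(1,|\sigma|^N)$ and $|\beta_N'(\sigma)/\beta_N(\sigma)|\le N^2$.*

*(ii) $\Theta^{N/2}\le\beta_N(1)\le\sqrt2\,\Theta^{N/2}$.*

*(iii) If $|\alpha|\le\pi/2$, then $|\beta_N(e^{i\alpha})|^2\ge\beta_N(1)^2\cos^N\alpha$.*

*Proof.* (i) Apply the maximum principle to $1/\beta_N$ and $\sigma^N/\beta_N$. For the second inequality, note that each zero has distance at least $\sin(\pi/2N)\ge1/N$ from the right half-plane.

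(ii) Poisson's formula gives
$$\log\beta_N(1)=\frac1\pi\int_{\mathbb R}\frac{\log|\beta_N(iy)|}{1+y^2}\,dy .$$
The quotient $|\beta_N(iy)|/\max(1,|y|^N)$ lies in $[1,\sqrt2]$, and the contribution of $\max(1,|y|^N)$ is $2GN/\pi$.

(iii) At $\sigma=e^{i\alpha}$ we have $|\sigma^2+2a\sigma+1|=2\cos\alpha+2a\ge(2+2a)\cos\alpha$ and $|\sigma+1|^2\ge4\cos\alpha$. ∎

The optimal filter will come from a function of two variables. For an integrable $\varphi$ on $\mathbb R^2$ define the projections
$$R_\theta\varphi(y):=\int\varphi(y\cos\theta-w\sin\theta,\ y\sin\theta+w\cos\theta)\,dw .$$
The Fourier transform of $R_\theta\varphi$ is $\hat\varphi(\omega\cos\theta,\omega\sin\theta)$.

Let $\mu$ be a signed measure on $\mathbb R$ with a finite absolute moment of order $k\ge1$, whose moments of order less than $k$ vanish. Its $k$-fold primitive is
$$J^k\mu(y):=\int_{s\le y}\frac{(y-s)^{k-1}}{(k-1)!}\,d\mu(s).$$
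The same integral over $s>y$ equals $-J^k\mu(y)$. Therefore $J^k\mu$ vanishes outside every closed interval which carries $\mu$, and
$$\|J^k\mu\|_1\le\frac1{k!}\int|s|^k\,d|\mu|(s). \tag{7}$$
We write $\delta_0$ for the unit mass at 0.

**Lemma 3.2.** *For every $r\ge1$ there is a real function $\varphi(u,v)\in C^\infty(\mathbb R^2)$, even in $v$ and compactly supported in the half-plane $u>0$, with the following properties.*

*(i) $\int q\varphi=q(0,0)$ for every polynomial $q$ of degree less than $r$.*

*(ii) For all $\theta$,*
$$\|(R_\theta\varphi)^{(k)}\|_1\le cr\Theta^r\quad(0\le k\le r),\qquad\|J^k(\delta_0-R_\theta\varphi)\|_1\le cr\Theta^r\quad(1\le k\le r).$$

*Proof.* Step 1. *A rational multiplier.* Put $a:=r+2$, $N:=2a$, $\beta_N(\sigma)=\sum b_\nu\sigma^\nu$, and $\Gamma:=\beta_N(1)$. By Lemma 3.1, $\Gamma\le c\,\Theta^r$. Define
$$m(\sigma):=\frac{\sum_{\nu<a}b_\nu\sigma^\nu}{\beta_N(\sigma)},\qquad\text{so that}\qquad1-m(\sigma)=\frac{\sum_{\nu\ge a}b_\nu\sigma^\nu}{\beta_N(\sigma)} .$$
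The $b_\nu$ are positive with sum $\Gamma$. So for $\operatorname{Re}\sigma\ge0$, Lemma 3.1 (i) gives
$$|m|\le\Gamma\min(1,|\sigma|^{-a-1}),\qquad|1-m|\le\Gamma\min(1,|\sigma|^a),$$
$$|m'|\le2N^2\Gamma\min(|\sigma|^{a-1},|\sigma|^{-a-1}). \tag{8}$$

Step 2. *A kernel on the half-plane.* Put $\varrho(\eta):=\sqrt{\eta^2+N^{-2}}-1/N$. Then $\varrho\ge0$, $|\eta|-1/N\le\varrho(\eta)\le|\eta|$ and $|\varrho'|\le1$, and all higher derivatives of $\varrho$ are bounded. Define $\varphi_0$ by
$$\hat\varphi_0(\xi,\eta):=m(\varrho(\eta)+i\xi).$$
This function is smooth. Together with each of its derivatives it is $O(|(\xi,\eta)|^{-r-3})$ at infinity. Hence $\varphi_0\in C^r$, and its derivatives up to order $r$ decay faster than any power.

The function $\varphi_0$ is real and even in $v$. It vanishes for $u<0$, since $\hat\varphi_0$ is analytic and decays in the half-plane $\operatorname{Im}\xi<0$. It satisfies (i), since $\hat\varphi_0=1+O(|(\xi,\eta)|^a)$ at the origin.

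Step 3. *The projections.* The Fourier transform of $R_\theta\varphi_0$ is
$$F(\omega)=m(\sigma(\omega)),\qquad\sigma(\omega):=\varrho(\omega\sin\theta)+i\omega\cos\theta .$$
For every $\theta$ we have
$$|\omega|-1/N\le|\sigma(\omega)|\le|\omega|,\qquad|\sigma'(\omega)|\le1 .$$
Since $(1-1/N)^{-a-1}\le4$, the three bounds (8) hold for $F$ with $|\omega|$ in place of $|\sigma|$, up to a factor 4.

The functions to be estimated in (ii) have the Fourier transforms $h=(i\omega)^kF$ and $h=(i\omega)^{-k}(1-F)$. In both cases
$$|h|\le c\,\Gamma\min(1,|\omega|^{-1}),\qquad|h'|\le cN^2\Gamma\min(1,|\omega|^{-1}).$$
The Carlson–Beurling inequality $\|g\|_1\le c\,(\|\hat g\|_2\|\hat g'\|_2)^{1/2}$ now bounds the norms in (ii), for $\varphi_0$, by $cN\Gamma\le cr\Theta^r$.

Step 4. *Compact support.* Consider the norm
$$\|\psi\|_*:=\sum_{|\alpha|\le r}\int(1+|u|+|v|)^r\,|\partial^\alpha\psi|\,du\,dv .$$
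Translating to the right, mollifying and cutting off, we approximate $\varphi_0$ in this norm by smooth functions with compact support in $u>0$. We restore (i) by adding small multiples of finitely many fixed functions of this class, dual to the monomials. Then we take the even part in $v$.

This gives $\varphi$ satisfying (i), with $\psi:=\varphi-\varphi_0$ as small in $\|\cdot\|_*$ as we wish. The $k$-th derivative of $R_\theta\psi$ is the projection of a $k$-th directional derivative of $\psi$. The moments of $R_\theta\psi$ of order less than $r$ vanish, so (7) applies to it. Hence the norms in (ii) change by at most a multiple of $\|\psi\|_*$, uniformly in $\theta$. ∎

**Lemma 3.3.** *For every $r\ge1$ there is a $\tau_r$ such that, for all $\tau\ge\tau_r$ and $1\le p\le\infty$, a $(cr\Theta^r,\tau)$-filter exists on $(-1,1)$.*

*Proof.* Put $t:=1/\tau$. With $\varphi$ from Lemma 3.2 define
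$$Sg(\cos\theta):=\iint g\big((1-tu)\cos\theta-tv\sin\theta\big)\,\varphi(u,v)\,du\,dv .$$
For small $t$ we have $(1-tu)^2+t^2v^2\le1$ on the support of $\varphi$, so the argument of $g$ lies in $[-1,1]$. The right-hand side is even in $\theta$. If $g\in\Pi_n$, it is a trigonometric polynomial of degree at most $n$. Thus $S\Pi_n\subset\Pi_n$.

Write $w(\cos\theta,y):=R_\theta\varphi(y)$, so that
$$Sg(x)=\int g(x-ty)\,w(x,y)\,dy .$$
The function $R_\theta\varphi(y)$ is smooth, and even and periodic in $\theta$. Its cosine coefficients, with all their $y$-derivatives, decay faster than any power. By Markov's inequality for the Chebyshev polynomials, $w$ is smooth on $[-1,1]\times\mathbb R$.

The support of $w$ is bounded. For fixed $x$, the function $w(x,\cdot)$ and all derivatives of $w$ vanish outside the interval $\{y:|x-ty|\le1\}$, which contains 0. By Lemma 3.2 (i), the moments of order less than $r$ vanish for $\delta_0-w(x,\cdot)$ and for $\partial_x^\nu w(x,\cdot)$, $\nu\ge1$.

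Leibniz' rule gives
$$(Sg)^{(j)}(x)=\sum_{\nu=0}^j\binom j\nu\int g^{(j-\nu)}(x-ty)\,\partial_x^\nu w(x,y)\,dy .$$
In each term we integrate by parts in $y$ until $g^{(l)}$ appears. If $j-\nu\ge l$, this differentiates the kernel. If $j-\nu<l$, it replaces the kernel by its primitive of order $l-j+\nu\le r$. For $\nu=0$ and $j<l$ we first combine the term with $g^{(j)}(x)$.

In this way $(Sg)^{(j)}$ for $j\ge l$, and $(g-Sg)^{(j)}$ for $j<l$, take the form
$$t^{l-j}\sum_{\nu=0}^jt^\nu\int g^{(l)}(x-ty)\,w_\nu(x,y)\,dy . \tag{9}$$
The kernels $w_\nu$ do not depend on $t$. They are bounded, have bounded support, are Lipschitz in $x$ uniformly in $y$, and vanish for $|x-ty|>1$. Moreover
$$w_0=\partial_y^{\,j-l}w\quad(j\ge l),\qquad w_0(x,\cdot)=J^{l-j}(\delta_0-w(x,\cdot))\quad(j<l).$$

The $\nu$-th integral operator in (9) has norm at most $\sup_x\|w_\nu(x,\cdot)\|_1$ on $L^\infty$. On $L^1$ its norm is at most
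$$\sup_{|x|\le1}\int_{|x+ty|\le1}|w_\nu(x+ty,y)|\,dy\le\sup_x\|w_\nu(x,\cdot)\|_1+O(t).$$
By interpolation the latter bound holds on every $L^p$. So, by Lemma 3.2 (ii), the $L^p$-norm of (9) is at most
$$(cr\Theta^r+O(t))\,\tau^{j-l}|g|_l,$$
where the constant in $O(t)$ depends only on $r$. For small $t$ this proves (3) and (4). ∎

**Theorem 3.4.** *For $r\ge1$ and $1\le p\le\infty$,*
$$\limsup_{n\to\infty}C_p(n,r)\le c\,r^2\,\Theta^r .$$

*Proof.* Jackson's inequality [7, Ch. 7] states that the $L^p$-distance of $g$ from $\Pi_m$ is at most $c_p\|g'\|_p/(m+1)$, with $c_p$ independent of $g$ and $m$. For $n\ge r$ it implies
$$E_{l+1}\ge\frac{n-r+1}{c_p}\,E_l\qquad(0\le l<r).$$
If $n$ is large and $f\notin\Pi_n$, Lemma 2.3 therefore applies with $\gamma_l=E_l$ and the filters of Lemma 3.3. Lemma 2.1 completes the proof. ∎

**Theorem 3.5.** *For $r\ge1$ and $1\le p\le\infty$,*
$$\liminf_{n\to\infty}C_p(n,r)\ge c\,r^{-1/2}\,\Theta^r .$$
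*This remains true if (1) is required only for $k=0$ and $k=r$.*

*Proof.* Step 1. *Notation.* Fix $\delta,\varepsilon\in(0,1)$. Put $x=\cos\theta$, $z=e^{i\theta}$, and
$$y:=\frac{\tan\theta}\delta,\qquad\lambda:=iy,\qquad s:=\frac{|\sin\theta|}\delta=\frac{|y|}{|1+\delta\lambda|} .$$
Then $\bar z^2=(1-\delta\lambda)/(1+\delta\lambda)$, and this relation maps the right half-plane onto the unit disc. With $\beta:=\beta_r$ define
$$U:=\frac{\beta(\lambda)}{(1+\delta\lambda)^r(1+\lambda)^3},\qquad H:=\bar z^2\,\frac{\beta(\lambda)\,\lambda^3}{(\lambda+\varepsilon)^r(1+\lambda)^5} .$$
These rational functions have no poles in the closed right half-plane or at infinity. So they are geometrically convergent power series in $\bar z^2$ with real coefficients. The series of $H$ has no constant term.

Let $\chi$ be a smooth function of $x$ with $0\le\chi\le1$, equal to 1 for $|y|\le1$ and to 0 for $|y|\ge1+1/r$. Put $h:=|y|^3|1+\lambda|^{-5}$. Since $|\beta(\lambda)|\le\sqrt2\max(1,|y|^r)$ and $|\lambda+\varepsilon|\ge|y|\ge s$, we have
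$$\chi|U|+(1-\chi)s^{-r}|U|\le c\,|1+\lambda|^{-3},\qquad(1-\chi)|H|+\chi s^r|H|\le c\,h. \tag{10}$$

Let $[\,\cdot\,]_p$ be the $L^p$-norm on $(-\pi,\pi)$ for the measure $|\sin\theta|\,d\theta$, and let $p'$ be the conjugate exponent. Then
$$\big[\,|1+\lambda|^{-3}\big]_p\le c\,\delta^{2/p},\qquad[\,h/\sin\theta\,]_{p'}\le c\,\delta^{1-2/p}. \tag{11}$$
For the exponents 1 and $\infty$ these bounds follow from $d\theta\le\delta\,dy$, $|\sin\theta|\le\delta|y|$ and $h/|\sin\theta|\le1/\delta$. Hölder's inequality gives the other cases.

Step 2. *The function to be approximated.* Let $U_n$ be the partial sum of $U$ of degree $n$ in $\bar z$. Then $U_n\to U$ with all derivatives. Put
$$g_n(x):=\operatorname{Re}(z^nU_n)\in\Pi_n,\qquad f_n:=\chi g_n .$$
We have $E_0(f_n)\le\|\chi g_n\|_p$ and $E_r(f_n)\le\|((1-\chi)g_n)^{(r)}\|_p$. The factor $1-\chi$ vanishes near $x=\pm1$, and $d/dx=-(\sin\theta)^{-1}d/d\theta$. Hence, uniformly in $x$,
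$$\big|((1-\chi)g_n)^{(r)}\big|\le(n/\delta)^r\big((1-\chi)s^{-r}|U|+o(1)\big).$$
By (10) and (11), for all large $n$,
$$E_0(f_n)\le c\,\delta^{2/p},\qquad E_r(f_n)\le c\,(n/\delta)^r\delta^{2/p}. \tag{12}$$

Step 3. *A functional which annihilates $\Pi_n$.* Define
$$L_n(e):=\int_{-\pi}^\pi e(\cos\theta)\,\bar z^nH\,d\theta .$$
All frequencies of $\bar z^nH$ are less than $-n$, so $L_n$ vanishes on $\Pi_n$. By the Riemann–Lebesgue lemma,
$$L_n(f_n)\to\frac12\int_{-\pi}^\pi\chi UH\,d\theta . \tag{13}$$

The function $H/\sin\theta$ tends to 0 at the multiples of $\pi$. So there is a smooth function $\psi$ of $x$, with $0\le\psi\le\chi$ and $\psi=1$ near $x=\pm1$, such that $[\psi H/\sin\theta]_{p'}\le\delta^{1-2/p}$. Split $H=H_0+H_1$, where
$$H_0:=(1-\chi+\psi)H,\qquad H_1:=(\chi-\psi)H .$$
By (10), (11) and Hölder's inequality, $H_0$ contributes at most $c\,\delta^{1-2/p}\|e\|_p$ to $|L_n(e)|$.

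For a smooth periodic $\phi$ vanishing near the multiples of $\pi$, put $T\phi:=\frac d{d\theta}(\phi/\sin\theta)$. Integration by parts gives
$$\int e^{(r)}(\cos\theta)\,\phi\,d\theta=\int e(\cos\theta)\,T^r\phi\,d\theta .$$
Take $\phi:=\bar z^n(i\sin\theta/n)^rH_1$. Then $T^r\phi=\bar z^n(H_1+O(1/n))$, and the error term vanishes in a fixed neighbourhood of the multiples of $\pi$. So $H_1$ contributes at most
$$c\,(\delta/n)^r\,\|e^{(r)}\|_p\,[\,s^rH_1/\sin\theta\,]_{p'}+O(1/n)\|e\|_p .$$
Using (10) and (11) again, we obtain for all large $n$ and all smooth $e$
$$|L_n(e)|\le c\,\delta^{1-2/p}\big(\|e\|_p+(\delta/n)^r\|e^{(r)}\|_p\big). \tag{14}$$

Step 4. *Conclusion.* Let $P$ satisfy (1) for $f_n$ with $k=0$, $k=r$ and $C=C_p(n,r)$. Apply (14) to $e=f_n-P$. By (12),
$$|L_n(f_n)|=|L_n(e)|\le c\,\delta\,C_p(n,r).$$
With (13) this gives
$$\liminf_{n\to\infty}C_p(n,r)\ge\frac c\delta\Big|\int_{-\pi}^\pi\chi UH\,d\theta\Big| ,$$
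where $c$ does not depend on $\chi$, $\delta$ or $\varepsilon$.

Let $\chi$ tend to the characteristic function of $\{|y|\le1\}$. Substitute $d\theta=\delta\,dy/(1+\delta^2y^2)$, observe that $U$ and $H$ have period $\pi$, and let $\delta\to0$. The right-hand side tends to
$$2c\,\Big|\int_{-i}^i\frac{\beta(\lambda)^2\lambda^3}{(\lambda+\varepsilon)^r(1+\lambda)^8}\,d\lambda\Big| .$$
The integrand is analytic in the closed right half-plane. We move the path to the semicircle $\lambda=e^{i\alpha}$, $|\alpha|\le\pi/2$, and then let $\varepsilon\to0$. On this semicircle
$$\beta(\lambda)^2\lambda^{-r}=|\beta(\lambda)|^2,\qquad\lambda^4(1+\lambda)^{-8}=|1+\lambda|^{-8}\ge2^{-8}.$$
So there is no cancellation, and Lemma 3.1 gives
$$\liminf_{n\to\infty}C_p(n,r)\ge c\int_{-\pi/2}^{\pi/2}|\beta(e^{i\alpha})|^2d\alpha\ge c\,\Theta^r\int_{-\pi/2}^{\pi/2}\cos^r\alpha\,d\alpha\ge c\,r^{-1/2}\Theta^r .\qquad∎$$

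Theorems 3.4 and 3.5 together prove (2). In particular we have the

**Corollary 3.6.** *For every $1\le p\le\infty$,*
$$\lim_{r\to\infty}\Big(\limsup_{n\to\infty}C_p(n,r)\Big)^{1/r}=e^{4G/\pi},$$
*and the same holds with $\liminf$ in place of $\limsup$.*

**Remark.** The exact power of $r$ in (2) is not determined here. For $\sup_nC_p(n,r)$, Theorems 2.6 and 3.5 show exponential growth with a base between $\Theta$ and $K$. They do not decide whether degrees comparable to $r$ force a base larger than $\Theta$.

## 4. SOME EXAMPLES

**Example 4.1.** *Weighted approximation of a function and its derivatives.*

Let $z(f,\gamma)$ be the minimum value of MP$(f,\gamma)$. Theorem 2.6 gives
$$\max_{0\le k\le r}\frac{E_k}{\gamma_k}\le z(f,\gamma)\le K^r\max_{0\le k\le r}\frac{E_k}{\gamma_k},$$
and a single polynomial satisfies the upper bound for all weights $\gamma$. So the coupled problem reduces, up to a factor independent of the degree and of the weights, to $r+1$ separate approximation problems.

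The case $d=r=1$, $p=\infty$, $\gamma=(1,1)$ is Example 4.7 of [3] with polynomial approximants. On an interval, the choice $\gamma_k=E_k$ and Theorem 3.5 show that the factor cannot be less than $c\,r^{-1/2}\Theta^r$.

**Example 4.2.** *One efficient polynomial which nearly dominates all others.*

Let $r\le n$ and $f\notin\Pi_n$. Among the solutions of MP$(f,\gamma)$ with $\gamma_k=E_k$, choose $P^*$ minimizing $\sum_k|f-P|_k$. This is possible because the solution set is compact. A polynomial whose errors are all at most those of $P^*$ is again a solution, so it has the same errors. Thus $P^*$ is efficient, and Theorem 2.6 gives
$$|f-P^*|_k\le K^r\,|f-Q|_k\qquad\text{for all }Q\in\Pi_n,\ 0\le k\le r .$$

For $p=\infty$ on an interval, no linear method has this property with a factor independent of $n$. It would give uniformly bounded projections of $C[-1,1]$ onto $\Pi_n$, whereas the norms of such projections tend to infinity [7, Ch. 9].

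**Example 4.3.** *Chebyshev approximation on a convex body.*

After a similarity, a diameter of $\overline\Omega$ is the segment $[-1,1]$ of the first axis, and $\Omega$ lies in the slab $|x_1|\le1$. Let $F\in C^\infty[-1,1]$, $f(x):=F(x_1)$ and $p=\infty$. Then $E_k(f)\le E_k(F)$. For $P\in\Pi_n$, restriction to the diameter gives
$$\|(F-P(\cdot,0,\dots,0))^{(k)}\|_\infty\le|f-P|_k .$$
By Lemma 2.1, $C_\infty(n,r)\le C_\infty(n,r;\Omega)$. With Theorems 2.6 and 3.5 we obtain the

**Theorem 4.4.** *For every non-empty, bounded, open and convex $\Omega\subset\mathbb R^d$ and every $r\ge1$,*
$$c\,r^{-1/2}\,\Theta^r\le\liminf_{n\to\infty}C_\infty(n,r;\Omega)\le\sup_nC_\infty(n,r;\Omega)\le K^r,$$
*where $c>0$ is an absolute constant and $K$ depends only on $\Omega$.*
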